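# Hidden Volume of Price Switching, Mixed Trading and Internalization in a Brownian Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many shares a buyer can acquire over $[0,T]$ in the order book of Li (2014) without being detected. The observer sees every change of the quotes, but no queue sizes or trades. The book is symmetric, with depth $\Delta$ and queue volatility $\sigma$, and has no price limits or dark pool. Suppose that price improvements arrive at rate at least $\sigma^2/\Delta^2$ at all wide spreads. Then the volume that can be hidden has exact order $\sqrt{T\log T}$ for regular price switching, $(T/\log T)^{2/3}$ for regular mixed trading, and $T/\log T$ for an internalizer. The upper bounds hold against all adapted buying strategies of each class. The second one comes from a confidence bound on a regular trader's purchases that is computed from the quotes alone. For a constant arrival rate below $(\log 2)^2\sigma^2/(2\Delta^2)$, the three exponents are again $1/2$, $2/3$ and $1$.

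## 1 Introduction

### 1.1 Overview

Queueing models of a limit order book derive prices from the sizes of the best queues. In Cont and de Larrard (2013), a price moves when a queue runs out, and a balanced book makes about $T/\log T$ moves by time $T$. Li (2014), building on such models, takes the queues to be Brownian, lets orders arrive within the spread, and adds a large trader. Three classes of strategies are compared there by their expected rewards.

* A regular trader who *switches prices* takes whole queues.
* A regular trader with a *mixed* strategy may take any part of a queue.
* An *internalizer* may also fill the old best queue at the moment a better quote arrives. This has no effect on prices.

Concealing trades in noise is a theme that goes back to Kyle (1985). Farmer, Gerig, Lillo and Waelbroeck (2013) discuss the detection of a large order from an imbalance of order $\sqrt t$, and Ma, Xia and Zhang (2025) quantify an insider's stealth under legal risk. In information theory, the usual limit on undetectable activity is the square-root law of Filler, Ker and Fridrich (2009) and Bash, Goeckel and Towsley (2013). It can fail, for instance when the observer is unsure of the noise (Sobers et al., 2017).

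The closest works concern covert use of a single server. Jiang, Nain and Towsley (2021) obtain at most order $\sqrt n$ covert jobs in $n$ busy periods for their main insertion policy with exponential service. Sahithi, Yardi and Ravi (2026) study the constant in such a law. The testing formulation below is borrowed from this literature. I know of no earlier result of this kind for a queueing order book.

### 1.2 This paper

An internalizer can buy while leaving the quotes alone. This paper asks how far a regular trader can do the same.

Sections 2 and 3 give the model and the main theorems. Section 4 estimates the book without the trader. Section 5 treats mixed trading and internalization, Section 6 price switching, and Section 7 a book with low resilience. There are three contributions, all for the symmetric book and the observer described in the abstract.

(1) The three classes of buyers have **polynomially different hidden volumes**. In a resilient book their exact orders are found, including the logarithms. Li's Lemma 5.2 replaces an internalizer's mixed strategy by a switching strategy with the same prices. For a regular buyer no such replacement is possible, even approximately in law.

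(2) A regular trader **exceeds the square-root law**, although the observer knows the model exactly. Put $n=T/\log T$. In a resilient book, a long standstill of the quotes ends about $n/B^2$ times with an ask queue of size at least $2B$. Buying $B$ shares at such a moment changes the later quotes with probability $O(1/B)$. The choice $B=n^{1/3}$ hides order $n^{2/3}$ shares. The main work is to show that no strategy does better.

(3) The proof gives an **audit**. In a resilient book, the quotes and a trader's total purchases reveal pure internalization above the scale $n^{2/3}$. Below that scale a regular trader can imitate it.

## 2 The two-sided order book dynamics

### 2.1 Mathematical formulation

We take Li's model with equal parameters on both sides, and choose units in which $\Delta=\sigma=1$. The best queues are $Q^a,Q^b$, and the spread is $S=P^a-P^b\ge1$. The arrival rate $\theta(s)$ is bounded by $\theta^*$, with $\theta(1)=0$ and $\theta(s)>0$ for $s\ge2$.

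The noise consists of independent Brownian motions $W^a,W^b$ and unit-rate Poisson measures $\Pi^a,\Pi^b$ on $[0,\infty)\times[0,\theta^*]$, whose atoms we call *marks*. Both queues start at $1$, and $dQ^i=dW^i$ between *events*. There are two kinds of event on side $i$.

(1) A *depletion* occurs when $Q^i$ reaches zero. The quote moves one tick outward.

(2) An *arrival* occurs at a mark $(t,v)$ of $\Pi^i$ with $v\le\theta(S_{t-})$. The quote moves one tick inward. The old queue is *covered* and leaves the model.

In both cases a fresh queue of size $1$ is born. The arrivals are counted by $N^a,N^b$. A *tight phase* is a maximal interval on which $S=1$. The filtration $\mathscr F$ is generated by the noise and by the trader's private randomness.

**Assumption 2.1** (resilient book). $\theta(s)\ge1$ for all large $s$.

**Assumption 2.2** (low resilience). $\theta(s)=\theta<(\log2)^2/2$ for all $s\ge2$.

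Write $Q=Q^a$, $W=W^a$ and $n=T/\log T$. Let $A_t$ be the age of the current ask queue, and $K_t$ the number of ask queues born in $[0,t]$. The positive constants $c,C$ do not depend on $T$ or on the strategy. "With high probability" means with probability tending to one.

### 2.2 Brownian queues

A Brownian motion started at $q$ and killed at zero has survival function $\Phi$, lifetime density $f$ and transition density $u$, where

$$\Phi(q,r)=\sqrt{\tfrac2{\pi r}}\int_0^qe^{-y^2/2r}dy\asymp\min(1,q/\sqrt r),\qquad F(r):=\Phi(1,r)\asymp(1+r)^{-1/2},$$

$$f_q(r)=\frac{q\,e^{-q^2/2r}}{\sqrt{2\pi r^3}}\le\frac{Cq}{(r+q^2)^{3/2}},\qquad u_r(q,z)=\frac{e^{-(z-q)^2/2r}}{\sqrt{2\pi r}}\big(1-e^{-2qz/r}\big).$$

In particular,

$$\int\Big(1+\frac z{\sqrt{1+r}}\Big)^5u_r(1,z)\,dz\le CF(r),\qquad\int\frac{u_r(q,z)}z\,dz\le\frac{2q}r.\tag{2.1}$$

A Gaussian union bound shows that, with high probability,

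$$|W_t-W_s|\le C\sqrt{(1+t-s)\log T}\qquad\text{for all }0\le s\le t\le T.\tag{2.2}$$

Without trading, each queue lives a unit of time with conditional probability at least $c$. Hence $\mathbb EK_t\le C(1+t)$, and for some $C_0$ we have $K_t\le C_0t$ with high probability as $t\to\infty$.

The *background* started at a stopping time is the process $(S,Q^b)$ obtained by making the current ask queue inexhaustible. It runs for a time $e$, up to the next ask arrival. Given its initial state, it depends only on $W^b,\Pi^a,\Pi^b$. The book follows the background until the ask queue is depleted or covered.

## 3 The hidden trading problem

### 3.1 Trading strategies

The trader only buys, like the broker in Li's Remark 3.1. There is no price limit and no dark pool.

**Definition 3.1.** (1) A *regular mixed strategy* is an adapted, nondecreasing, càdlàg process $Z$, with $dQ=dW-dZ$ between events. A purchase larger than the queue continues into the next queue. A purchase at an arrival time acts on the new queue.

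(2) A *regular switching strategy* is one whose purchases before $T$ are *sweeps*, that is, purchases of the whole ask queue.

(3) An *internalizer* may in addition buy any fraction of an ask queue at the moment it is covered.

Let $I_T$ be the total number of shares bought. Counting shares gives

$$Q_T+\sum_{\text{ask arrivals }t\le T}Q_{t-}=K_T+W_T-Z_T.\tag{3.1}$$

The *record* $R_T$ is the list of times and types of all events in $[0,T]$. Equivalently, it is the path of $(P^a,P^b,N^a,N^b)$. We write $R^0_T$ for the record without trading.

Li uses a different convention when a whole arriving lot is bought at the instant of its arrival. This produces two simultaneous events, which never happens without trading. A test can reject all such records, so the convention does not affect the results.

### 3.2 The goal of trading

**Definition 3.2.** Fix a class of strategies. A volume $x_T$ *can be hidden* if there are strategies in the class with $\mathbb P(I_T\ge x_T)\to1$, for which the total variation distance between the laws of $R_T$ and $R_T^0$ tends to zero.

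The volume is *exposed* if there are sets $\mathscr A_T$ of records such that

$$\mathbb P(R^0_T\in\mathscr A_T)\to1\qquad\text{and}\qquad\sup\mathbb P(R_T\in\mathscr A_T,\ I_T\ge x_T)\to0,$$

where the supremum is over the class.

The class has *capacity* $\varphi(T)$ if every $x_T=o(\varphi(T))$ can be hidden and every $x_T$ with $x_T/\varphi(T)\to\infty$ is exposed.

**Theorem 3.1.** Under Assumption 2.1, the capacities are

1. $\sqrt{T\log T}$ for regular switching strategies;
2. $(T/\log T)^{2/3}$ for regular mixed strategies;
3. $T/\log T$ for an internalizer.

In cases 2 and 3, the hiding strategies satisfy $R_T=R_T^0$ with high probability.

**Theorem 3.2.** Under Assumption 2.2, for every $\eta>0$ the volume $T^{\kappa-\eta}$ can be hidden and $T^{\kappa+\eta}$ is exposed. Here $\kappa=1/2$, $2/3$ and $1$ for the three classes respectively.

Theorem 3.1 is proved in Sections 5 and 6, and Theorem 3.2 in Section 7.

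**Remark 3.1.** Arrival rates that satisfy neither assumption are left open. It matters that queue sizes are unobserved. If they were public, (3.1) would reveal $W_T-Z_T$, and regular purchases much larger than $\sqrt T$ would be exposed.

## 4 The book without the trader

Throughout this section there is no trading and Assumption 2.1 holds. Let $\Theta_m$ be the time of the $m$th arrival, counting both sides. Put $\gamma=5/2$ and $\theta_*=\inf_{s\ge2}\theta(s)>0$.

**Lemma 4.1.** We have $\mathbb EK_{\Theta_m}\le Cm$ and $\Theta_m=O_P(m\log m)$. For all $a\ge0$,

$$\mathbb E\sum_{\text{arrivals }t\le\Theta_m}\gamma^{S_{t-}}\Big(1+\frac{Q_{t-}}{\sqrt{1+A_{t-}}}\Big)^5\mathbf 1_{\{A_{t-}\ge a\}}\le\frac{Cm}{1+a}.\tag{4.1}$$

**Proof.** *Step 1 (the spread).* Let $\psi(q)=1+5e^{-4q/3}$. Then $\gamma\psi(1)<\psi(0)=6$ and $\psi(1)/\gamma<0.93$. Set $V=\gamma^S\psi(Q^a)\psi(Q^b)$ when $S\ge2$, and $V=36\gamma^2$ when $S=1$.

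Depletions do not increase $V$. For $\theta\ge1$,

$$\tfrac12\psi''+\theta\big(\psi(1)/\gamma-\psi\big)\le\tfrac89(\psi-1)+0.93-\psi\le-0.07\psi .$$

So the drift of $V$ is at most $(C-cV)\mathbf 1_{\{S\ge2\}}$. The expected time spent in $\{S\ge2\}$ before $\Theta_m$ is at most $m/(2\theta_*)$. Dynkin's formula, after localization, gives

$$\mathbb E\int_0^{\Theta_m}\gamma^{S_t}\mathbf 1_{\{S_t\ge2\}}dt\le Cm.\tag{4.2}$$

*Step 2 (births).* By compensation and (4.2), the sum of $\gamma^S$ over the arrivals up to $\Theta_m$ has mean at most $Cm$.

The same holds for depletions. Indeed, after a depletion, with conditional probability at least $c$, the new queue survives a unit of time in which there is no mark. The spread does not decrease in that interval. Such intervals lie before $\Theta_m$ and are disjoint for each side, so (4.2) applies. In particular $\mathbb EK_{\Theta_m}\le Cm$, and likewise for bid queues.

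The sum of $Q^b_{t-}$ over ask arrivals has the same mean as its sum over bid arrivals, since the intensities agree. Each bid queue is a nonnegative local martingale started at $1$ and is covered at most once. So this mean is at most $Cm$. Therefore

$$\mathbb E\sum_{\text{ask births }\beta<\Theta_m}\big(\gamma^{S_\beta}+Q^b_\beta\mathbf 1_{\{S_\beta=1\}}\big)\le Cm.\tag{4.3}$$

*Step 3 (the background).* We claim that the background started at $(s,q)$ satisfies

$$\mathbb P(e>a)+\mathbb E\int_0^e\gamma^{S_t}\mathbf 1_{\{S_t\ge2,\ t\ge a\}}dt\le C\,\frac{\gamma^s+q\mathbf 1_{\{s=1\}}}{\sqrt{1+a}}.\tag{4.4}$$

By compensation, the first term is at most $\theta^*$ times the second. Let $G(s,q)$ be the second term for $a=0$. Repeating Step 1 with $\gamma^S\psi(Q^b)$ gives $G(s,q)\le C\gamma^s$, because the expected time in $\{S\ge2\}$ before $e$ is at most $1/\theta_*$.

Cut the tight phases out of the background. Let $v$ be the clock of the remaining process. Let $k(v)$ count the tight phases cut out before $v$, apart from an initial one.

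Each of these phases starts with a fresh bid and ends in the state $(2,1)$. Their durations are thus independent with tail $F$, and independent of the remaining process. A sum of $k$ of them has tail $\Phi(k,\cdot)$. An initial tight phase has tail $\Phi(q,\cdot)$. Given the remaining process, the real time corresponding to $v$ is therefore at least $a$ with probability at most

$$C\big(1+v+k(v)+q\mathbf 1_{\{s=1\}}\big)/\sqrt{1+a}.$$

By the Markov property, $\mathbb E\int\gamma^Sv\,dv=\mathbb E\int G\,dv\le C\gamma^s$. Also $\mathbb E\int\gamma^Sk(v)\,dv\le G(2,1)$, since the expected number of bid arrivals before $e$ is $1$. This proves (4.4).

*Step 4.* Compensate the sum in (4.1) and split it according to the ask queue. Given its birth state, a queue is independent of its background. By (2.1), averaging over the queue at an age $t\ge a$ contributes a factor at most $CF(a)$. Now (4.4) and (4.3) give (4.1).

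In the same way, the expected number of ask queues born before $\Theta_m$ that live longer than $a$ is at most $Cm/(1+a)$. With high probability none lives longer than $m\log m$. The sum of their lifetimes, truncated at that level, has mean at most $Cm\log m$. Hence $\Theta_m=O_P(m\log m)$. $\square$

**Lemma 4.2.** Suppose that the spread is $2$, one queue is fresh, and the other has size at least $z$. The probability that the latter loses $z$ shares before it is covered is at most $C/z$.

**Proof.** The time $\tau$ needed to lose $z$ shares is independent of the background. It has the law of $z^2/\xi^2$ with $\xi$ standard normal. By (4.4), $\mathbb P(\tau<e)\le C\,\mathbb E\tau^{-1/2}\le C/z$. $\square$

Call a tight phase *good* if it begins at an arrival with both queues in $[1/2,2]$.

**Lemma 4.3.** (1) For each $\eta>0$ there is $\kappa$ such that $\mathbb P(\Theta_{\lceil\kappa n\rceil}>T)\ge1-\eta$ for large $T$. In particular, $K_T=O_P(n)$.

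(2) If $m=o(n)$, then with high probability at least $m$ good phases are completed by time $T$.

**Proof.** Fix $s\ge2$. From any state with spread at most $s$, a good phase begins at one of the next $s+3$ arrivals with probability at least $c(s)$. To see this, wait until $S\ge2$ and impose two conditions in turn.

* During the next unit of time, both Brownian motions oscillate by less than $1/2$, and there are $s+1$ marks, all below $\theta_*$. Each side is then depleted at most once, so a tight phase begins within $s+1$ arrivals.
* When that phase ends, one side is fresh. During the next unit of time the oscillations are again below $1/2$, the fresh side has no mark, and the other side has two marks below $\theta_*$. One of these two starts a good phase.

Fix $\eta>0$. By (4.1) and Markov's inequality, there is $s$ such that, with probability at least $1-\eta/4$, half of the first $m$ arrivals leave the spread at most $s$. Run disjoint trials of $s+3$ arrivals, each starting at such an arrival. Comparison with a binomial variable shows that, for large $m$, at least $c_\eta m$ good phases are completed by $\Theta_m$ with probability at least $1-\eta/2$.

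Together with $\Theta_m=O_P(m\log m)$, this gives (2).

The durations of successive good phases dominate independent variables with tail $\Phi(1/2,r)^2\ge c/(1+r)$. By the truncated weak law, a sum of $k$ such variables exceeds $ck\log k$ with high probability. This gives (1). $\square$

## 5 Mixed trading and internalization

This section proves parts 2 and 3 of Theorem 3.1.

### 5.1 Buying without changing the record

**Proposition 5.1.** Under Assumption 2.1, a regular trader can buy any $x_T=o(n^{2/3})$ shares while keeping $R_T=R_T^0$, with high probability.

**Proof.** Let $B=n^{1/3}$ and $k=\lceil x_T/B\rceil=o(B)$. The trader computes the untraded book from the noise. An *occasion* is the end of one of its good phases by a bid depletion with $Q\ge2B$.

In a good phase, the bid is depleted at a time in $[B^2,2B^2]$ with probability at least $c/B$. At any such time, the ask is alive and above $2B$ with probability at least $c/B$. So a good phase yields an occasion with conditional probability at least $c/B^2$.

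Apply Lemma 4.3(2) with $m=\lceil n\sqrt{k/B}\,\rceil$. Since $m/B^2\ge\sqrt{kB}\gg k$, there are $k$ occasions by time $T$ with high probability. The trader buys $B$ shares at each of the first $k$.

By Lemma 4.2, except with probability $Ck/B\to0$, none of these untraded queues loses $B$ shares before it is covered. Each then stays above $B>2$, so it takes part in no further good phase and is used only once. The corresponding traded queue stays positive, and the two records coincide. $\square$

**Proof of Theorem 3.1, part 3.** By (3.1), every internalizer has $I_T\le K_T+W_T$. By Lemma 4.3(1), the sets $\{K_T\le x_T/2\}$ expose $x_T$ whenever $x_T/n\to\infty$.

Conversely, take $Z=0$ and buy half of every covered ask queue. Then $R_T=R_T^0$, and (3.1) gives $I_T=K_T/2+O_P(\sqrt T)$. Each arrival is on the ask side with probability $1/2$. So by Lemma 4.3(2), $K_T$ exceeds any prescribed $o(n)$ with high probability. $\square$

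### 5.2 A confidence bound from the quotes

By (3.1), an upper bound on $Z_T$ needs a lower bound on the sizes of the covered queues. The observer can measure a queue by how long it survives. We first replace the size by a function that can be measured in this way with little bias.

Fix $B\ge1$, and put

$$w(t)=B^{1/5}(1+t)^{-3/5},\qquad H(q,a)=q+\int_0^\infty\Phi(q,r)\,w(a+r)\,dr .$$

Since $\Phi_r=\frac12\Phi_{qq}$, integration by parts gives, for $q>0$,

$$H_a+\tfrac12H_{qq}=-w(a).\tag{5.1}$$

Moreover $H(0,a)=0$ and

$$1\le H_q(q,a)\le H_q(0,a)\le1+CB^{1/5}(1+a)^{-1/10}.\tag{5.2}$$

**Lemma 5.1.** For each $a\ge0$ there is an explicit measure $\nu_a$ on $(0,\infty)$, of finite mass $M(a)$, such that $h(q,a)=\int\Phi(q,r)\nu_a(dr)$ satisfies $0\le h\le H$. With $\alpha=1+a$:

(1) if $\alpha\le B^2$, then $M(a)\le CB^{7/15}\alpha^{4/15}$ and $H-h\le CB^{-6/5}\alpha^{-7/5}q^5$;

(2) if $\alpha>B^2$, then $\nu_a=0$ and $H-h\le Cq$.

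**Proof.** Case (2) follows from (5.2). In case (1), let $\rho=(B\alpha)^{2/3}$, so that $\alpha\le\rho\le B^2$. We keep the part $r\le\rho$ of $H$ and replace the rest by a one-point quadrature.

Let $g_x(q)=\int_0^qe^{-xy^2/2}dy$. Then $g_0(q)=q$, $g_{1/r}(q)=\sqrt{\pi r/2}\,\Phi(q,r)$, and $0\le\partial_x^2g_x(q)\le q^5/20$. Write

$$q+\int_\rho^\infty\Phi(q,r)w(a+r)\,dr=\int g_x(q)\,\mu(dx).$$

Here $\mu$ is $\delta_0$ plus the image of $\sqrt{2/(\pi r)}\,w(a+r)\mathbf 1_{\{r>\rho\}}dr$ under $x=1/r$. Since $\alpha\le\rho\le B^2$, its moments satisfy $\mu_j\asymp B^{1/5}\rho^{-1/10-j}$ for $j=0,1,2$.

Put $r_*=\mu_0/\mu_1\asymp\rho$. Jensen's inequality and Taylor's formula give

$$0\le\int g_x(q)\,\mu(dx)-\mu_0\,g_{1/r_*}(q)\le\mu_2\,q^5/40 .$$

Define

$$\nu_a=w(a+r)\mathbf 1_{\{r\le\rho\}}dr+\mu_0\sqrt{\pi r_*/2}\;\delta_{r_*}.$$

Its mass is at most $CB^{1/5}\rho^{2/5}$, and $0\le H-h\le CB^{1/5}\rho^{-21/10}q^5$. Substituting $\rho$ gives (1). $\square$

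Let $t_k$ be the $k$th bid arrival and $s_k$ the spread it produces. Let $\zeta_k$ be the time from then until the first event that is not a bid arrival. Let $p_s(r)>0$ be the probability that the background started at $(s,1)$ has no bid depletion and no ask arrival up to time $r$.

We use inverse probability weights, as in Horvitz and Thompson (1952), and define the *probe*

$$X_k=\int_{[0,\zeta_k)}\frac{\nu_{A_{t_k-}}(dr)}{p_{s_k}(r)} .$$

Let $X_k^T$ be the same quantity with $\zeta_k$ replaced by $\zeta_k\wedge(T-t_k)$. The following are functions of the record:

$$\Gamma_T=\int_0^TH_q(0,A_t)^2dt+\sum_{\text{arrivals }t\le T}M(A_{t-})^2+\sum_{t_k\le T}s_k^3(X_k^T)^2,$$

$$\widehat Z_T=K_TH(1,0)-\int_0^Tw(A_t)\,dt-\sum_{t_k\le T}X_k^T+\frac{\Gamma_T}{2B^2}.$$

**Theorem 5.1.** (1) For all $T>0$, $B\ge1$, $u\ge1$ and every regular mixed strategy,

$$\mathbb P\big(Z_T>\widehat Z_T+4uB^2\big)\le4e^{-u}.$$

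This needs neither Assumption 2.1 nor Assumption 2.2. It remains true if the trader also sells into the bid queue.

(2) Under Assumption 2.1, with $B=n^{1/3}$ and no trading, $\widehat Z_T=O_P(B^2)$.

**Proof.** (1) Apply Itô's formula to each ask queue. By (5.2), every share bought lowers $H$ by at least one. With (5.1) and $J_1=\int_0^TH_q(Q_{t-},A_{t-})\,dW_t$, we obtain

$$Z_T+H(Q_T,A_T)+\sum_{\text{ask arrivals }t\le T}H(Q_{t-},A_{t-})\le K_TH(1,0)-\int_0^Tw(A_t)\,dt+J_1.\tag{5.3}$$

Equality holds when $Z=0$. Put $h_k=h(Q_{t_k-},A_{t_k-})$ and

$$J_2=\int_0^Th(Q_{t-},A_{t-})\,d(N^b-N^a)_t,\qquad J_3=\sum_{t_k\le T}(X_k^T-h_k).$$

Let $\lambda=B^{-2}$. Since $H\ge h\ge0$, (5.3) gives

$$Z_T\le\widehat Z_T+J_1+J_2+J_3-\lambda\Gamma_T/2 .\tag{5.4}$$

We bound each $J_i$ by a standard exponential supermartingale (see Howard et al., 2020).

By (5.2), except with probability $e^{-u}$,

$$J_1\le\frac\lambda2\int_0^TH_q(0,A_t)^2dt+\frac u\lambda .$$

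Given the strict past and the time of an arrival, its side is a fair coin. Also $h\le M$ and $\cosh x\le e^{x^2/2}$. So, except with probability $e^{-u}$,

$$J_2\le\frac\lambda2\sum_{\text{arrivals }t\le T}M(A_{t-})^2+\frac u\lambda .$$

For $J_3$, condition on the past up to the arrival at $t_k$. Without further trading, the ask queue is independent of the background, so

$$\mathbb P(\zeta_k>r\mid\text{past})=p_{s_k}(r)\,\Phi(Q_{t_k-},r).\tag{5.5}$$

Trading on either side only lowers the queues. For the same noise it can therefore only shorten $\zeta_k$. Hence $\mathbb E[X_k\mid\text{past}]\le h_k$, with equality when there is no trading.

The spread only falls during a probe. So probes with the same value $s_k=s$ do not overlap. Put $\lambda_s=\lambda s^3$. Since $e^{x-x^2/2}\le1+x$ for $x\ge0$, the exponential of the partial sums of

$$\lambda_s(X_k^T-h_k)-\lambda_s^2(X_k^T)^2/2$$

over these probes is a supermartingale. Except with probability $e^{-us}$, their contribution to $J_3$ is thus at most $\frac\lambda2\sum s^3(X_k^T)^2+u/(\lambda s^2)$.

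Sum over $s\ge1$ and insert the three bounds into (5.4). The quadratic terms cancel $\lambda\Gamma_T/2$. What remains is $(2+\pi^2/6)u/\lambda<4uB^2$, and the total failure probability is below $4e^{-u}$.

(2) With $Z=0$, equality in (5.3) gives

$$\widehat Z_T=H(Q_T,A_T)+\sum_{\text{ask arrivals }t\le T}(H-h)(Q_{t-},A_{t-})-J_1-J_2-J_3+\frac{\Gamma_T}{2B^2}.\tag{5.6}$$

By Lemma 4.3(1), we may work on $\{T<\Theta_m\}$ with $m=O(B^3)$. Note that $T=B^3\log T$.

*Second moment of a probe.* Suppose the spread is $j\ge2$ and the bid is fresh. The next event of the background is a bid arrival with probability $\frac12(1-e^{-2\sqrt{\theta(j)}})$. This is positive, and exceeds $0.43$ for large $j$. Using $s-1$ such arrivals followed by survival of the bid, we get $p_s(r)\ge c\,(0.43)^sF(r)$. As $0.43\gamma>1$,

$$s^3/p_s(r)\le C\gamma^s\sqrt{1+r}.$$

Write $q=Q_{t_k-}$, $a=A_{t_k-}$ and $s=s_k$. Then (5.5) gives

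$$s^3\,\mathbb E[X_k^2\mid\text{past}]=s^3\iint\frac{\Phi(q,r\vee r')}{p_s(r\wedge r')}\,\nu_a(dr)\nu_a(dr')\le C\gamma^s(1+q)M(a)^2 .$$

*Summation over ages.* Let $\alpha=1+a$ and $y=1+q/\sqrt\alpha$. For $\alpha\le B^2$, Lemma 5.1 gives

$$H-h\le CB^{-6/5}\alpha^{11/10}y^5,\qquad M^2\le CB^{14/15}\alpha^{8/15},\qquad(1+q)M^2\le CB^{14/15}\alpha^{31/30}y.$$

For $\alpha>B^2$ it gives $H-h\le C\alpha^{1/2}y$ and $M=0$. Apply (4.1) on dyadic ranges of $\alpha$. For sums over the arrivals up to $\Theta_m$, this yields

$$\mathbb E\sum(H-h)\le\frac{Cm}B,\qquad\mathbb E\sum M^2\le CmB^{14/15},\qquad\mathbb E\sum s_k^3X_k^2\le CmB.\tag{5.7}$$

*The terms of (5.6).* By (5.2), both $H(Q_T,A_T)$ and $J_1$ are $O_P(B^{1/5}\sqrt T)=o_P(B^2)$. By (5.2) and (5.7), the sum of $H-h$ is $O_P(B^2)$ and $\Gamma_T=O_P(B^4)$. The martingale $J_2$ is $O_P(B^2)$ by (5.7).

For each $s$, the partial sums of $X_k-h_k$ over the probes with $s_k=s$ and $t_k\le\Theta_m$ form a martingale. By Doob's inequality and (5.7), their maximum has $L^2$ norm at most $CB^2s^{-3/2}$. This is summable in $s$.

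Finally, at most one probe for each $s$ is unfinished at time $T$. By Cauchy–Schwarz,

$$\sum_{t_k\le T}(X_k-X_k^T)\le\Big(\sum_ss^{-3}\Big)^{1/2}\Big(\sum_{t_k\le\Theta_m} s_k^3X_k^2\Big)^{1/2}=O_P(B^2).$$

Hence $J_3=O_P(B^2)$. $\square$

**Proof of Theorem 3.1, part 2.** Proposition 5.1 gives the hiding strategy. If $x_T/n^{2/3}\to\infty$, take $\mathscr A_T=\{\widehat Z_T\le x_T/2\}$ and apply Theorem 5.1 with $B=n^{1/3}$ and $u=x_T/(10B^2)$. $\square$

### 5.3 Auditing an internalizer

Suppose an auditor knows the record and the total $I_T$, but not the times or prices of the trades. Call an internalizer *pure* if $Z=0$.

**Corollary 5.1.** Let Assumption 2.1 hold and $B=n^{1/3}$. Fix $u\ge1$, and flag a trader when $I_T>\widehat Z_T+4uB^2$.

(1) A regular trader is flagged with probability at most $4e^{-u}$.

(2) If $x_T/n^{2/3}\to\infty$, the probability that a pure internalizer buys at least $x_T$ shares and is not flagged tends to zero.

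(3) If $x_T=o(n^{2/3})$, there are a regular trader and a pure internalizer who both produce the data $(R_T^0,x_T)$ with high probability. No audit can tell them apart.

**Proof.** Parts (1) and (2) follow from Theorem 5.1, since a pure internalizer has $R_T=R_T^0$. For (3), stop the two strategies of Section 5.1 when exactly $x_T$ shares have been bought. $\square$

## 6 Price switching

This section proves part 1 of Theorem 3.1.

### 6.1 Detecting sweeps

**Proposition 6.1.** If $x_T/\sqrt{T\log T}\to\infty$, then $x_T$ is exposed for regular switching strategies. Neither assumption is needed.

**Proof.** On the event (2.2), a partial purchase at time $T$ is at most $C\sqrt{T\log T}$. It does not affect the record, so we discard it.

Let the $i$th ask queue be born at $\beta_i\le T$, and let $\ell_i$ be its lifetime within $[0,T]$. Call it a *survivor* if it is covered or is alive at $T$. The statistic is

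$$D_T=K_T-\sum_{\text{survivors}}1/F(\ell_i).$$

Enlarge the filtration at time zero by all of $W^b,\Pi^a,\Pi^b$. Then $W$ is still a Brownian motion. Let $e_i$ be the lifetime of the background started at $\beta_i$, truncated at $T-\beta_i$. Because the trader only buys, $e_i$ is now known at time $\beta_i$.

Until the queue is swept, $\Phi(Q_{\beta_i+a},e_i-a)/F(e_i)$ is a martingale in $a$ that starts at $1$. For a survivor it ends at $1/F(\ell_i)$. Just before a sweep of size $q_i$, it is at least $c_1\min(q_i,\sqrt{1+\ell_i})$ for a constant $c_1>0$.

Let $\xi_i$ be $1/F(\ell_i)$ for a survivor, $c_1\min(q_i,\sqrt{1+\ell_i})$ for a swept queue, and $0$ otherwise. Its conditional mean at birth is at most $1$, and

$$\sum_i\xi_i^2\le C\sum_i(1+\ell_i)=C(K_T+T).$$

Take $\lambda=T^{-1/2}$. As in Section 5.2, the exponential of $\sum_i[\lambda(\xi_i-1)-\lambda^2\xi_i^2/2]$ has mean at most $1$. So, except with probability $e^{-u}$,

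$$c_1\sum_{\text{swept}}\min(q_i,\sqrt{1+\ell_i})\le D_T+C\,\frac{K_T+T}{\sqrt T}+u\sqrt T .$$

On the event (2.2) we have $q_i\le C\sqrt{\log T}\,\min(q_i,\sqrt{1+\ell_i})$. Put

$$\mathscr A_T=\{K_T\le C_0T,\ D_T\le u\sqrt T\}.$$

For $u\ge1$, a record in $\mathscr A_T$ thus forces $Z_T\le Cu\sqrt{T\log T}$, except with probability $e^{-u}+o(1)$.

Without trading, $D_T=\sum_i(1-\xi_i)$ is a sum of martingale differences. Therefore $\mathbb ED_T^2\le C(\mathbb EK_T+T)\le CT$. Letting $u\to\infty$ slowly completes the proof. $\square$

### 6.2 Hiding sweeps

The trader sweeps an unusually large ask queue when the bid queue is about to run out. The phase then ends at nearly the time it would have ended anyway.

**Proposition 6.2.** Under Assumption 2.1, any $x_T=o(\sqrt{T\log T})$ can be hidden by regular switching strategies.

**Proof.** Let $L=\log T$. Choose $\delta\to0$ with $\delta\ge1/L$ and $x_T=o(\delta\sqrt{TL})$. Put $m=\lceil\delta n\rceil$, $t_0=T^{0.7}$ and $t_1=T^{0.8}$.

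*The strategy.* The trader acts only in the first $m$ good phases. At time $t\in[t_0,t_1]$ into such a phase, consider the box

$$\Xi_t=[x_t,2x_t]\times[y_t,2y_t],\qquad x_t=\sqrt{tL}/10,\qquad y_t=\sqrt t/L .$$

Let $\pi(t)$ be the probability, given its initial state, that the untraded phase is still running at $t$ with $(Q^a,Q^b)\in\Xi_t$. While the queues are in $\Xi_t$, the trader sweeps at rate $T^{-1/2}t^{-3/2}/\pi(t)$.

The formula for $u_t$ gives $\pi(t)\ge c\,t^{-1}T^{-1/50}L^{-2}$. The integral of the sweeping rate over $[t_0,t_1]$ therefore tends to zero. For large $T$, the density $g$ of the sweep time satisfies

$$\tfrac12T^{-1/2}t^{-3/2}\le g(t)\le T^{-1/2}t^{-3/2},\qquad t_0\le t\le t_1.\tag{6.1}$$

*One phase.* The *outcome* of a phase is its duration and the side depleted. All durations above $T$ are merged into one outcome. Without trading, this last outcome has probability at least $c/T$, and each side has density at least $ct^{-2}$ on $[t_0,T]$.

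Sweeping adds the density $g$ on the ask side. It removes the outcomes that the swept paths would otherwise have had. From $(q,q')\in\Xi_v$, the remaining duration has density at most

$$f_{q'}(r)+f_q(r)\Phi(q',r)\le Cy_v(r+y_v^2)^{-3/2}.$$

The density removed at time $t$ is thus at most

$$CT^{-1/2}\int_{t_0}^{t\wedge t_1}v^{-3/2}\,y_v\,(t-v+y_v^2)^{-3/2}dv\le CT^{-1/2}t^{-3/2}.$$

For the last inequality, use $\int_{t_0}^{t_1}dv/(vL)\le1$ on the range $v\le t/2$. On the range $v>t/2$, use $y_v\asymp y_t$ and $\int_0^\infty y(r+y^2)^{-3/2}dr=2$.

The $\chi^2$ divergence between the two outcome laws is therefore at most

$$\frac CT\int_{t_0}^T\frac{dt}t+\frac CT\le\frac Cn.\tag{6.2}$$

*The surviving queue.* Modify both the traded and the untraded book as follows. Whenever one of the $m$ phases lasts longer than $t_0$, make its surviving queue infinite until it is covered.

This changes neither the record nor the trades, unless some such queue would have been at or below $2$ before being covered. While it is above $2$, no good phase begins and there is no trading. By Lemma 4.2, a queue of size $z$ fails in this way with probability at most $C/z$.

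By (2.1), phases that end without a sweep each contribute at most $C\int_{t_0}^\infty t^{-3/2}t^{-1}dt\le Ct_0^{-3/2}$ to the failure probability. By (6.1), sweeps contribute at most $CT^{-1/2}t_0^{-1/2}/y_{t_0}$ per phase. Both quantities are $o(1/T)$. So the modification is immaterial with high probability.

Observe the modified books at successive events, and stop if one of the $m$ phases lasts longer than $T$. The two resulting Markov chains have the same transitions except in these $m$ phases. There they agree on durations up to $t_0$. For longer durations, the next state is a function of the outcome.

By (6.2) and the chain rule, their relative entropy is at most $Cm/n\to0$. Pinsker's inequality shows that the records are close in total variation. It also transfers Lemma 4.3(2) to the traded book, so the $m$ phases are completed by $T$ with high probability.

*The volume.* By (6.1), the purchase in one phase has conditional mean at least $cT^{-1/2}L^{3/2}$ and conditional second moment at most $CT^{-0.1}L$. Over $m$ phases, the conditional means add up to at least $c\delta\sqrt{TL}$. The martingale error is $O_P(T^{0.45})$, which is of smaller order. Hence $I_T\ge x_T$ with high probability. $\square$

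This completes the proof of Theorem 3.1.

## 7 A book with low resilience

This section proves Theorem 3.2. Here tight phases eventually stop, and the exponent $2/3$ comes from Gaussian large deviations instead. We take $\theta^*=\theta$.

Call the book *free* if every mark produces an arrival, whatever the spread. The real book follows the free dynamics while $S\ge2$. In the untraded free book the two sides are independent, and so are successive queues. The *outcome* of a queue is its lifetime and type of end. It has density $e^{-\theta t}f_1(t)$ for depletion and $\theta e^{-\theta t}F(t)$ for covering.

A queue is depleted with probability $e^{-\sqrt{2\theta}}>1/2$. So each side adds to the spread a random walk with upward drift.

After each tight phase of the untraded real book, there is conditional probability at least $c$ of never seeing another. It suffices that both of the following hold.

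* The fresh queue is depleted within a unit of time, and its side's walk never falls below the level so reached.
* The other side has no mark in that unit of time, and its walk never falls below the level reached at its first event after that unit.

Hence there are almost surely finitely many tight phases.

**Proof of Theorem 3.2.** By the law of large numbers, $cT\le K_T\le C_0T$ with high probability without trading. The internalizer is then handled by (3.1), as in Section 5.1. Proposition 6.1 gives the upper bound for switching. Three claims remain.

*Hiding by a regular trader.* Run the free dynamics from time $T/2$, and trade only in the first $\lfloor\theta T/4\rfloor$ ask queues born after that time. These are finished by $T$ with high probability. It suffices to change each outcome law by $o(1/T)$ in $\chi^2$ divergence. The free records are then close in total variation. With high probability neither has spread $1$ after $T/2$, so they agree with the real records.

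For switching, select each queue with probability $1/(\sqrt T\log T)$. Sweep it at a uniform age in $[1,2]$ if it is then alive with size at least $1$. The outcome densities change by a relative amount at most $C/(\sqrt T\log T)$. At least $c\sqrt T/\log T$ shares are bought with high probability.

For mixed trading, we may assume $\eta<1$. Put $a=(1+\eta)\log T/(9\theta)$ and $x=2\sqrt\theta\,a$. Buy one share from each queue that has size in $[x,x+1]$ at age $a$. Let

$$p=\int_x^{x+1}u_a(1,z)\,dz=e^{-2\theta a}T^{o(1)}.$$

With high probability, the volume is $Te^{-\theta a}p\,T^{o(1)}=T^{2/3-\eta/3+o(1)}$.

At age $t=a+r$, each outcome density changes by at most

$$Cxp\,e^{-\theta t}(1+r^{-3/2})\,e^{-(x-1)^2/2r},$$

while the untraded densities are at least $ce^{-\theta t}t^{-3/2}$. The divergence is therefore at most

$$Cx^2p^2e^{-\theta a}\int_0^\infty(a+r)^{3/2}(1+r^{-3})\,e^{-\theta r-(x-1)^2/r}dr=e^{-9\theta a}T^{o(1)}=o(1/T).$$

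Here we used $\min_r(\theta r+x^2/r)=4\theta a$.

*Exposing a mixed trader.* The test requires $S\ge2$ on $[\sqrt T,T]$, together with $K_{\sqrt T}\le C_0\sqrt T$ and $K_T\le C_0T$. We may therefore use the free dynamics after $\sqrt T$. By (3.1), the queues born earlier supply $O_P(\sqrt T)$ shares. All $O_P$ bounds below are uniform over strategies.

Fix $0<\omega<\theta/2$, put $\mu=\sqrt{2(\theta-\omega)}$, and let

$$U(q,a)=e^{\omega a}\,\frac{1-e^{-\mu q}}{\theta-\omega},\qquad\text{so that}\qquad U_a+\tfrac12U_{qq}-\theta U+e^{\omega a}=0 .$$

For the $i$th ask queue born after $\sqrt T$, with lifetime $\ell_i$, put $G_i=\int_0^{\ell_i}e^{\omega t}dt$. Let $Y_i$ be the total decrease of $U$ caused by purchases from that queue, capped at $1$.

Itô's formula gives $\mathbb E[G_i+Y_i\mid\text{birth}]\le U(1,0)$, with equality without trading. The conditional second moments are bounded, because $\ell_i$ is dominated by an exponential time of rate $\theta>2\omega$.

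Add to the test the requirement that $\sum_i(U(1,0)-G_i)\le\sqrt T\log T$, the sum being over the queues completed by $T$. By Doob's inequality, the untraded record passes with high probability. By the same inequality, on passing records $\sum_iY_i=O_P(\sqrt T\log T)$.

Let $y_a=1+W_{\beta_i+a}-W_{\beta_i}$ be the untraded size of the queue at age $a$. Put $\varepsilon=T^{-1/6}$. Call the queue *exceptional* if $e^{\omega a-\mu y_a}\le\varepsilon$ at some age before the next ask mark. The process $\exp\{4\omega\mu^{-2}(\mu y_a-\omega a)\}$, killed at that mark, is a supermartingale, since $2\omega^2/(\theta-\omega)\le\theta$. So a queue is exceptional with conditional probability at most $C\varepsilon^{2\omega/(\theta-\omega)}$.

With high probability, the gaps between ask marks in $[0,T]$ are at most $C\log T$. By (2.2), each of these queues then supplies at most $C\log T$ shares. In a queue that is not exceptional, each share bought lowers $U$ by at least $c\varepsilon$, by concavity. Such a queue supplies at most $C(\log T+1/\varepsilon)Y_i$ shares. On passing records, therefore,

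$$Z_T=O_P\big(T^{2/3}\log T\big)+O_P\big(T^{1-\omega/(3(\theta-\omega))}\log T\big).$$

For $\omega$ close to $\theta/2$, this is $o_P(T^{2/3+\eta})$. $\square$

## References

Bash, B., Goeckel, D. and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications* 31.

Cont, R. and de Larrard, A. (2013). Price dynamics in a Markovian limit order market. *SIAM Journal on Financial Mathematics* 4.

Farmer, J. D., Gerig, A., Lillo, F. and Waelbroeck, H. (2013). How efficiency shapes market impact. *Quantitative Finance* 13.

Filler, T., Ker, A. and Fridrich, J. (2009). The square root law of steganographic capacity for Markov covers. *Proceedings of SPIE* 7254.

Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

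Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys* 17.

Jiang, B., Nain, P. and Towsley, D. (2021). Covert cycle stealing in a single FIFO server. arXiv:2003.05135.

Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Li, Q. (2014). Facilitation and internalization optimal strategy in a multilateral trading context. arXiv:1404.7320.

Ma, J., Xia, W. and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

Sahithi, A. V. S. S., Yardi, A. and Ravi, J. (2026). Fundamental limits of covert queueing under busy-period observations. arXiv:2610.13911.

Sobers, T., Bash, B., Guha, S., Towsley, D. and Goeckel, D. (2017). Covert communication in the presence of an uninformed jammer. *IEEE Transactions on Wireless Communications* 16.
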